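\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{Assignment Games with Weighted Conflicts:\\ 1.58-Approximate Equilibria on Two Machines\\ and Inapproximability on Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games in which jobs choose machines, and each job pays the total weight of its conflicts with the other jobs on its machine. Pure Nash equilibria always exist, but with arbitrary weights they are PLS-complete to find. We ask how close to stability an efficient algorithm can get, and show that the answer depends sharply on the number of machines. With two machines the game is the weighted cut game. For this game, and more generally for party affiliation games, we compute a $1.58$-approximate pure Nash equilibrium in expected polynomial time. The best previous factor was $2.7371$. With three machines we obtain a factor equal to the maximum degree of the conflict graph. With four or more machines, finding a state in which no job can reduce its cost by a factor of more than $\rho$ is PLS-complete for every constant $\rho$, and even for $\rho$ exponential in the number of jobs.
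\end{abstract}

\section{Introduction}

Two jobs that compete for memory slow each other down when they share a machine, and two people who dislike each other would prefer to join different groups. Anshelevich, Postl, and Wexler \cite{APW13} modeled such situations as assignment games with a graph of conflicts and friendships. They bounded the inefficiency of equilibria in these games, and showed that best-response dynamics quickly reach states of good social value.

These convergence results do not promise that the state reached is stable. Some job may still have a great deal to gain by moving. When all conflicts are equally severe this is easy to repair, since an exact equilibrium is reached after polynomially many further moves. When conflicts have arbitrary weights, finding an exact equilibrium is PLS-complete even on two machines \cite{SY91}. Good social value is then no indication of stability, because the jobs with light edges contribute almost nothing to it.

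It is therefore natural to look for a \emph{$\rho$-equilibrium}: a state in which no job can reduce its cost by a factor of more than $\rho$. On two machines this is the well-studied problem of computing approximate equilibria in cut games. Bhalgat, Chakraborty, and Khanna \cite{BCK10} achieved $\rho=3+\epsilon$, and thirteen years later Caragiannis and Jiang \cite{CJ23} achieved $\rho=2.7371$. In this paper we bring the factor well below 2. We also determine the number of machines at which approximation becomes intractable altogether.

\subsection{Our Contributions}

\begin{table}[ht]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|c|l|l|}
\hline
Machines & Edges & Computing a $\rho$-equilibrium\\
\hline\hline
$m=2$ & conflicts and friendships & expected polynomial time for $\rho=1.58$\\
\hline
$m=3$ & conflicts & polynomial time for $\rho=$ maximum degree\\
\hline
$m\geq4$ & conflicts & PLS-complete, even for $\rho=2^{n^c}$\\
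\hline
\end{tabular}
\caption{Our results for $n$ cost-minimizing players, with edge weights written in binary. Here $c$ is any constant.}
\end{table}

Our main result is the algorithm for two machines (Theorem~\ref{thm:two}). In graph terms, it finds a cut in which \emph{every} vertex has at least a $0.387$ fraction of its incident weight cut. The fractions obtained in \cite{BCK10} and \cite{CJ23} are about $0.25$ and $0.268$, and an exact equilibrium guarantees $0.5$. The algorithm can start from any state and never increases the social cost, so stability can be combined with any known guarantee on social value.

The main tool is a rounding scheme for a semidefinite relaxation of group deviations. We give each player a log-normal score whose mean is the squared length of its vector, and move the players whose scores exceed a threshold. The error on each edge is a small fraction of the squared lengths at its endpoints, however short or unequal these are. As a result, in any state we can either find a group move that lowers the social cost, or certify that no group gains much relative to its own total degree. The certificate prevents the moves of light players from setting off a cascade among heavy ones.

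For three machines we give a short combinatorial algorithm whose factor is less than $n$ and is independent of the weights (Theorem~\ref{thm:three}). For four machines we show that even an exponential factor is PLS-complete (Theorem~\ref{thm:four}). Thus, unless every problem in PLS can be solved in polynomial time, a factor polynomial in $n$ is achievable for conflict games exactly when $m\leq3$. On two machines it does not matter whether players minimize cost or maximize utility. Our results for $m\geq3$ concern costs only.

\subsection{Related Work}

Our games are the edge-weighted versions of the cost games in \cite{APW13}. Besides \cite{BCK10,CJ23}, approximate equilibria of cut games are studied in \cite{CFG17}, which obtains $3+\epsilon$ using improvement moves alone, and in a distributed setting in \cite{CD26}. To our knowledge, $2.7371$ is the best factor in the literature.

Our two-machine algorithm borrows two ideas. The division of the players into blocks, processed in overlapping phases, is due to Caragiannis, Fanelli, Gravin, and Skopalik \cite{CFGS11}. The use of a semidefinite program within a phase, either to find a group move or to rule one out, is due to Caragiannis and Jiang \cite{CJ23}. They round with the rotation technique of \cite{FG95}. What is new here is the form of the certificate and the rounding that supports it. Sweeping over thresholds is familiar from spectral partitioning \cite{T12}, and our expression for the expected minimum of two log-normal variables is Margrabe's formula \cite{M78}.

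Skopalik and V\"ocking \cite{SV08} proved PLS-completeness for every approximation factor in general congestion games, and Scheder and Tantow \cite{ST25} studied the related question of local search with lexicographic weights. In our hard instances all players have the same four strategies, and interact only by choosing the same one. The boundary between three and four also appears in graph recoloring. Our three-machine algorithm uses the edge orientation of \cite{CHJ11}, and our wires resemble the forbidding paths of \cite{BC09}. The reduction also uses two copies of a solution, as in \cite{K89}, and a standard way of removing hazards from circuits (see \cite{IKL19}).

\section{Preliminaries}

We are given players $N=\{1,\dots,n\}$, machines $\{1,\dots,m\}$, and a loopless multigraph $G=(N,E)$. Each edge $e$ is a \emph{conflict} or a \emph{friendship}, and has a positive integer weight $w_e$ written in binary. A state $\vec s$ assigns each player $i$ a machine $s_i$. A conflict is \emph{violated} if its endpoints share a machine, and a friendship is violated if they do not. The cost $c_i(\vec s)$ is the total weight of the violated edges at $i$. The total weight $\Phi(\vec s)$ of all violated edges is an exact potential, and the social cost is $2\Phi(\vec s)$. If all edges are conflicts, we speak of a \emph{conflict game}.

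\begin{mydef}\textbf{(Approximate Equilibrium)}
For $\rho\geq1$, a state $\vec s$ is a \emph{$\rho$-equilibrium} if $c_i(\vec s)\leq\rho\cdot c_i(k,s_{-i})$ for every player $i$ and machine $k$.
\end{mydef}

\textbf{Load costs.} In the balancing games of \cite{APW13}, a player also pays $\alpha\geq0$ times the number of players on its machine. This amounts to adding a conflict of weight $\alpha$ between every two players, and adding the constant $\alpha$ to every cost. Adding a nonnegative constant to all costs preserves $\rho$-equilibria. Our algorithms therefore apply to these games, with factor $n-1$ in the case of three machines.

\textbf{Two machines.} Let $d_i$ be the total weight of the edges at $i$, and let $d(S)=\sum_{i\in S}d_i$. We discard isolated players, so $d_i\geq1$. When $m=2$, the utility of $i$ in the corresponding cut game or party affiliation game is $u_i=d_i-c_i$. Switching machines exchanges $u_i$ and $c_i$, so the cost and utility versions have the same $\rho$-equilibria.

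Let $\Delta_{\vec s}(S)$ be the decrease in $\Phi$ when all players in $S$ switch machines. Put $\chi_e=1$ if $e$ is violated in $\vec s$, and $\chi_e=-1$ otherwise. Then
\[
\Delta_{\vec s}(S)=\sum_{e:\,|e\cap S|=1}\chi_ew_e,\qquad |\Delta_{\vec s}(S)|\leq d(S).
\]
Since $\Delta_{\vec s}(\{i\})=c_i-u_i$, a state is a $\rho$-equilibrium exactly when
\begin{equation}\label{eq:additive}
\Delta_{\vec s}(\{i\})\leq\frac{\rho-1}{\rho+1}\,d_i\qquad\text{for all } i.
\end{equation}

\section{Two Machines}

We begin with the main result of this section, and prove it after developing the rounding scheme.

\begin{thm}\label{thm:two}
There is a randomized algorithm that, given a two-machine game with conflicts and friendships and an initial state, runs in expected polynomial time and returns a $1.58$-equilibrium whose social cost is at most that of the initial state.
\end{thm}

Taking the cut of Goemans and Williamson \cite{GW95} as the initial state gives the following.

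\begin{cor}
In any weighted cut game, one can compute in expected polynomial time a $1.58$-equilibrium whose expected total utility is at least $0.878$ times the optimum.
\end{cor}

Throughout this section we fix
\[
g=0.2243,\qquad \delta=0.0002,\qquad \sigma^2=1.64,\qquad \kappa=\frac{g}{1+g}>0.1832 .
\]
We write $\xi$ for a standard normal variable, $\varphi$ for its density, and $\Psi(t)=\Pr[\xi>t]$.

\subsection{Log-Normal Rounding}

Given vectors $x_1,\dots,x_n$, draw a standard Gaussian vector $\Gamma$ and define the \emph{scores}
\begin{equation}\label{eq:score}
Z_i=\|x_i\|^2\exp\left(\sigma\frac{\langle\Gamma,x_i\rangle}{\|x_i\|}-\frac{\sigma^2}{2}\right),
\end{equation}
with $Z_i=0$ if $x_i=0$. Note that $\E[Z_i]=\|x_i\|^2$.

\begin{lem}\label{lem:round}
If $0\leq\langle x_i,x_j\rangle\leq\min(\|x_i\|^2,\|x_j\|^2)$, then
\[
\Big|(1+g)\,\E|Z_i-Z_j|-\|x_i-x_j\|^2\Big|\leq g\left(\|x_i\|^2+\|x_j\|^2\right).
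\]
\end{lem}

We first need an inequality in one variable.

\begin{claim}\label{claim:put}
For $0<v<\sqrt2\,\sigma$, let $r=1-\frac{v^2}{2\sigma^2}$ and $f(v)=1-\E\big[\min(1,\,r^{-2}e^{v\xi-v^2/2})\big]$. Then $f(v)\leq\kappa$.
\end{claim}
\begin{proof}
Let
\[
a(v)=\frac{-2\ln r}{v}-\frac v2=\left(\frac1{\sigma^2}-\frac12\right)v+\sum_{k\geq2}\frac{2v^{2k-1}}{k(2\sigma^2)^k}.
\]
All coefficients are positive, so $a$ is nonnegative and convex. Substituting $\xi=-(z+a(v))$ gives
\begin{equation}\label{eq:f}
f(v)=\int_0^\infty(1-e^{-vz})\,\varphi(z+a(v))\,dz=\Psi(a(v))-r^{-2}\,\Psi(a(v)+v).
\end{equation}
The integrand is jointly log-concave in $(v,z)$. For the second factor, this holds because $z+a(v)$ is nonnegative and convex. For the first, the function $t\mapsto\ln(1-\exp(-e^t))$ is increasing and concave, since its derivative is $y/(e^y-1)$ with $y=e^t$, and we evaluate it at the concave function $t=\ln v+\ln z$. Marginals of log-concave functions are log-concave \cite{P73}, so $f$ is log-concave.

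Three values therefore suffice. From (\ref{eq:f}) we obtain the following, each to within $10^{-5}$.
\[
\begin{array}{c|ccccc}
v&a(v)&\Psi(a(v))&r^{-2}&\Psi(a(v)+v)&f(v)\\ \hline
0.96&0.207208&0.417924&1.934251&0.121563&0.182790\\
0.98&0.217038&0.414089&1.999500&0.115646&0.182855\\
1.00&0.227336&0.410081&2.069560&0.109848&0.182744
\end{array}
\]
The middle value is the largest, so $f$ attains its maximum in $[0.96,1]$. By concavity of $\ln f$, this maximum is at most $f(0.98)^2/\min(f(0.96),f(1))<0.1831<\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $\mu_i=\|x_i\|^2$ and $K=(1+g)\,\E[\min(Z_i,Z_j)]$. Since $|Z_i-Z_j|=Z_i+Z_j-2\min(Z_i,Z_j)$, the lemma is equivalent to
\begin{equation}\label{eq:K}
\langle x_i,x_j\rangle\leq K\leq\langle x_i,x_j\rangle+g(\mu_i+\mu_j).
\end{equation}
This is clear if either vector is zero. Otherwise, let $r\in[0,1]$ be the cosine of the angle between them, and put $v=\sigma\sqrt{2(1-r)}$ and $L=\ln(\mu_j/\mu_i)$.

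We have $\min(Z_i,Z_j)=\sqrt{Z_iZ_j}\,e^{-|\ln(Z_j/Z_i)|/2}$. The variables $\ln Z_i$ and $\ln Z_j$ are jointly normal with equal variances, so their sum and difference are independent. Hence
\[
\E[\min(Z_i,Z_j)]=\sqrt{\mu_i\mu_j}\,H_r(L),\qquad\text{where }H_r(L)=e^{-v^2/8}\,\E\big[e^{-|L+v\xi|/2}\big].
\]
The function $H_r$ is even and nonincreasing in $|L|$, being a convolution of symmetric unimodal functions. We also need a second expression for it. Reweighting the Gaussian measure by $Z_i/\mu_i$ shifts $\Gamma$ by $\sigma x_i/\|x_i\|$, and so lowers the mean of $\ln(Z_j/Z_i)$ by $v^2/2$. This gives
\begin{equation}\label{eq:H}
H_r(L)=e^{-L/2}\,\E\big[\min(1,e^{L+v\xi-v^2/2})\big].
\end{equation}

We start with the upper bound in (\ref{eq:K}). By (\ref{eq:H}),
\[
H_r(L)\leq H_r(0)=2\Psi(v/2)=2\Psi\big(\sigma\sqrt{(1-r)/2}\big).
\]
The right side is convex in $r$, because $z\mapsto\Psi(\sqrt z)$ is convex. The inequality $(1+g)H_r(0)\leq r+2g$ holds at $r=1$. It also holds at $r=0$, since $\Psi(\sqrt{0.82})<0.1827<\kappa$. It therefore holds on $[0,1]$, and
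\[
K\leq(r+2g)\sqrt{\mu_i\mu_j}\leq\langle x_i,x_j\rangle+g(\mu_i+\mu_j).
\]

The lower bound is trivial for $r=0$. For $r>0$, the hypothesis $r\sqrt{\mu_i\mu_j}\leq\min(\mu_i,\mu_j)$ says that $|L|\leq-2\ln r$. If $r=1$, then $x_i=x_j$ and the bound is clear. Otherwise, (\ref{eq:H}) and Claim~\ref{claim:put} give
\[
H_r(L)\geq H_r(-2\ln r)=r(1-f(v))\geq r(1-\kappa)=\frac r{1+g}.
\]
Thus $K\geq r\sqrt{\mu_i\mu_j}=\langle x_i,x_j\rangle$.
\end{proof}

\subsection{Finding or Excluding Group Deviations}

\begin{mydef}\textbf{(Resilience)}
For $B\subseteq N$ and $\tau>0$, a state $\vec s$ is \emph{$(B,\tau)$-resilient} if $\Delta_{\vec s}(S)\leq g\cdot d(S)+\tau$ for every $S\subseteq B$.
\end{mydef}

\begin{lem}\label{lem:oracle}
Given $\vec s$, $B$, and $\tau$, we can either certify that $\vec s$ is $(B,\tau)$-resilient, or find $T\subseteq B$ with $\Delta_{\vec s}(T)\geq\frac{\tau}{11n}$. The expected running time is polynomial in the input size and in $d(B)/\tau$.
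\end{lem}
\begin{proof}
Set $x_i=0$ for $i\notin B$, and consider the semidefinite program
\begin{align*}
\text{maximize}\quad&\sum_{e=(i,j)\in E}w_e\Big(\chi_e\|x_i-x_j\|^2-g\big(\|x_i\|^2+\|x_j\|^2\big)\Big)\\
\text{subject to}\quad&0\leq\langle x_i,x_j\rangle\leq\|x_i\|^2\leq1\qquad\text{for all }i,j\in B.
\end{align*}
Giving the players of $S\subseteq B$ a common unit vector, and all others the zero vector, is feasible and has value $\Delta_{\vec s}(S)-g\cdot d(S)$. The feasible Gram matrices on $B$ form a bounded set that contains a ball of constant radius around the matrix with diagonal entries $\frac12$ and other entries $\frac14$. We can therefore compute in polynomial time a feasible solution whose value is within $\tau/2$ of the optimum \cite{GLS88}. If its value is at most $\tau/2$, then $\vec s$ is $(B,\tau)$-resilient.

Otherwise, draw the scores (\ref{eq:score}), and for $t\geq0$ let $T_t=\{i:Z_i>t\}\subseteq B$. There are at most $n+1$ such sets, including the empty set. Let $\Delta^*\in[0,d(B)]$ be the largest value of $\Delta_{\vec s}(T_t)$. Then
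\[
\Delta^*\cdot\max_iZ_i\geq\int_0^\infty\Delta_{\vec s}(T_t)\,dt=\sum_{e=(i,j)\in E}\chi_ew_e|Z_i-Z_j|.
\]
By Lemma~\ref{lem:round}, the expectation of the right side is at least the value of our solution divided by $1+g$, which exceeds $0.4\tau$. We use only the weaker bound $\tau/3$, which leaves room to compute the scores with polynomially many bits. Since $\E[\max_iZ_i^2]\leq ne^{\sigma^2}<6n$, the Cauchy--Schwarz inequality gives $\E[(\Delta^*)^2]\geq\frac{\tau^2}{54n}$. It follows that
\[
\Pr\left[\Delta^*\geq\frac\tau{11n}\right]\geq\frac1{d(B)^2}\left(\frac{\tau^2}{54n}-\frac{\tau^2}{121n^2}\right)\geq\frac{\tau^2}{108\,n\,d(B)^2}.
\]
We repeat the rounding until this event occurs, evaluating each $\Delta_{\vec s}(T_t)$ exactly.
\end{proof}

\subsection{The Algorithm}

Let $Q=6n/\delta^2$ and $D_j=Q^{-j}\max_id_i$. Divide the players into blocks
\[
B_j=\{i:D_j<d_i\leq D_{j-1}\},\qquad j=1,\dots,J,
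\]
where $J$ is the first index with $D_J<1$. Then $J$ is polynomial in the input size. Let $B_0=B_{J+1}=\emptyset$. The algorithm runs phases $j=0,1,\dots,J$. Phase $j$ repeats the following step on the current state $\vec s$.

\begin{enumerate}
\item If some $i\in B_j$ has $\Delta_{\vec s}(\{i\})>(g+\delta)d_i$, then $i$ switches machines.
\item If there is no such player, apply Lemma~\ref{lem:oracle} with $B=B_{j+1}$ and $\tau=D_{j+1}$. If it returns a set $T$, all players of $T$ switch machines. If it certifies resilience, the phase ends.
\end{enumerate}

The next lemma shows that the certificate from one phase limits the movement in the following phase.

\begin{lem}\label{lem:cascade}
For $j\geq1$, let $S_j$ be the set of players of $B_j$ who move during phase $j$. Then $d(S_j)\leq(n+1)D_j/\delta$.
\end{lem}
\begin{proof}
Let $\vec s$ and $\vec s'$ be the states at the start and end of phase $j$. Every step decreases $\Phi$, and a move of $i\in B_j$ decreases it by more than $(g+\delta)d_i$. Hence $\Phi(\vec s)-\Phi(\vec s')\geq(g+\delta)\,d(S_j)$.

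On the other hand, $\vec s'$ is obtained from $\vec s$ by switching some set $S\subseteq S_j$ and some subset of $B_{j+1}$. Phase $j-1$ ended by certifying that $\vec s$ is $(B_j,D_j)$-resilient. Therefore
\[
\Phi(\vec s)-\Phi(\vec s')\leq\Delta_{\vec s}(S)+d(B_{j+1})\leq g\cdot d(S_j)+D_j+nD_j .
\]
Combining the two inequalities proves the lemma.
\end{proof}

We are now ready to prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The potential never increases, so neither does the social cost. In phase $j$ only players of $B_j\cup B_{j+1}$ move, so $\Phi$ falls by at most $nD_{j-1}$ in total. Each move lowers it by at least $D_{j+1}/(11n)$. The phase thus contains at most $11n^2Q^2$ moves. Every use of Lemma~\ref{lem:oracle} has $d(B)/\tau\leq nQ$, so the expected running time is polynomial.

Now fix $i\in B_j$. At the end of phase $j$ we have $\Delta_{\vec s}(\{i\})\leq(g+\delta)d_i$, and $i$ never moves again. All players who move later belong to $S_{j+1}$ or to the blocks $B_{j+2},B_{j+3},\dots$. By Lemma~\ref{lem:cascade}, their total degree is at most
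\[
\frac{(n+1)D_{j+1}}\delta+nD_{j+1}\leq\frac{3nD_{j+1}}\delta=\frac{\delta D_j}2<\frac{\delta d_i}2 .
\]
Their moves change $\Delta_{\vec s}(\{i\})$ by at most twice this amount. In the final state, then, $\Delta_{\vec s}(\{i\})\leq(g+2\delta)d_i=0.2247\,d_i$. Since $0.2247<0.58/2.58$, the theorem follows from (\ref{eq:additive}).
\end{proof}

\section{More Than Two Machines}

In this section all edges are conflicts.

\subsection{Three Machines}

Merge parallel edges by adding their weights, and let $\deg(i)\leq n-1$ be the number of neighbors of $i$.

\begin{thm}\label{thm:three}
In a conflict game on three machines, we can compute in polynomial time a state $\vec s$ such that $c_i(\vec s)\leq\deg(i)\cdot c_i(k,s_{-i})$ for every player $i$ and machine $k$.
\end{thm}
\begin{proof}
Identify the machines with $\mathbb Z_3$. We maintain a state and a set $H$ of edges that are not violated, starting with any state and $H=\emptyset$. Orient each edge of $H$ from $u$ to $v$ if $s_v=s_u+1$. To \emph{shift} $u$ means to add 1 to the machine of every player reachable from $u$ in $H$, including $u$. Every edge of $H$ with exactly one endpoint in the shifted set points into that set. Such an edge is reversed, but does not become violated. A directed cycle lies entirely inside or entirely outside the shifted set, so it survives every shift.

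Process the edges in order of nonincreasing weight. If the current edge $(u,v)$ is not violated, add it to $H$. If it is violated and one endpoint, say $v$, is not reachable from the other, shift $u$ and then add the edge to $H$. Otherwise reject the edge. In this last case, each of $u$ and $v$ lies on a directed cycle of earlier edges.

Suppose that $i$ has positive cost in the final state, and let $e$ be its heaviest violated edge. This edge was rejected, so $i$ lies on a directed cycle of edges of weight at least $w_e$. Its two neighbors on this cycle occupy machines $s_i+1$ and $s_i-1$. Either deviation therefore costs at least $w_e\geq c_i(\vec s)/\deg(i)$.
\end{proof}

\subsection{Four or More Machines}

\begin{thm}\label{thm:four}
Fix $m\geq4$, and let $\rho$ be any constant at least 1, or $\rho=2^{n^c}$ for a fixed integer $c$. Computing a $\rho$-equilibrium of a conflict game on $m$ machines is PLS-complete. The same holds if every player also pays the load of its machine.
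\end{thm}

Membership in PLS follows from the potential $\Phi$. For hardness we reduce from the following problem. We are given circuits $h:\{0,1\}^p\to\{0,\dots,2^q-1\}$ and $\nu:\{0,1\}^p\to\{0,1\}^p$, and must find $X$ with $h(\nu(X))\leq h(X)$. This problem is PLS-complete, since it contains the problem FLIP of \cite{JPY88} when $\nu$ returns the best neighbor. We first express it as a list of rules, and then enforce the rules with conflicts.

\textbf{Rules.} Let $x$ be a vector of Boolean variables. A \emph{rule} consists of a variable called its \emph{owner}, a \emph{forbidden value} for the owner, and a circuit $P$ on the other variables, called its \emph{exemption}. The rule is \emph{broken} if the owner has the forbidden value and $P(x)=0$. Any condition of the form ``$x_j=\beta$ and $C(x)$'' can be written in this way, by substituting $\beta$ for $x_j$ in $C$.

The rules are totally ordered by priority. Flipping a variable is \emph{productive} if that variable owns a broken rule $\ell$ such that every rule above $\ell$ that is broken after the flip was already broken before it.

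Our variables are the bits of $X,X'\in\{0,1\}^p$ and of a $q$-bit number $y$. Let $F=\max(h(X),h(X'))$. From lowest to highest priority, the rules are as follows.
\begin{enumerate}
\item For each $j$ and $\beta\in\{0,1\}$, a rule owned by $X'_j$, broken when $X'_j=\beta\neq\nu(X)_j$.
\item For each $j$ and $\beta\in\{0,1\}$, a rule owned by $X_j$, broken when $X_j=\beta\neq X'_j$ and $h(X)<y$.
\item For each bit $i$ of $y$, from least to most significant, two rules owned by $y_i$. The lower one is broken when $y_i=0$. The higher one, the \emph{overflow rule}, is broken when $y_i=1$, $F_i=0$, and $y$ agrees with $F$ on all more significant bits.
\end{enumerate}

\begin{lem}\label{lem:rules}
If no flip is productive, then $h(\nu(X))\leq h(X)$.
\end{lem}
\begin{proof}
Suppose that $y\neq F$, and let $i$ be the most significant bit on which they differ. Flipping $y_i$ does not affect the rules of more significant bits. If $y_i=1$, its overflow rule is broken. If $y_i=0$, its lower rule is broken, and the flip does not break its overflow rule because $F_i=1$. In both cases the flip is productive. Hence $y=F$.

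A flip in $X$ or $X'$ that keeps $F\geq y$ breaks no new rule of the third kind. Suppose that $h(X)<y$. Then $h(X')=y$, and $X_j\neq X'_j$ for some $j$. Flipping $X_j$ keeps $F\geq y$, and it repairs a rule of the second kind without breaking another. It is therefore productive. Hence $h(X)=y$.

Finally, suppose that $X'_j\neq\nu(X)_j$. Flipping $X'_j$ repairs a rule of the first kind. Since $h(X)=y$ continues to hold, it breaks no new rule, and is productive. Hence $X'=\nu(X)$, and $h(\nu(X))\leq F=h(X)$.
\end{proof}

\textbf{Ranks and lists.} Each edge of our game has a positive integer \emph{rank} $k$ and weight $R^k$, where $R=\lceil\rho\rceil(n+|E|)+1$. The graph and the ranks have polynomial size and do not depend on $R$, so the weights have polynomially many bits. With or without load costs, every $\rho$-equilibrium has the following property.
\begin{quote}
$(*)$ If a player has a violated edge of rank $k$, then on every other machine it has a neighbor joined to it by an edge of rank at least $k$.
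\end{quote}
Indeed, the player could otherwise reduce its cost from at least $R^k$ to at most $(n+|E|)R^{k-1}$.

We create $m$ \emph{anchors}, joined in a clique by edges of the highest rank. By $(*)$ they occupy different machines, and we name the machines after their anchors. Every other player $v$ has a nonempty \emph{list} $L(v)\subseteq\{1,2,3,4\}$, and is joined by edges of the second highest rank to the anchors outside its list. By $(*)$, it uses a machine from its list. Each variable is a player with list $\{1,2\}$, where the two machines encode its two values.

\textbf{Networks.} A \emph{network} is an acyclic digraph whose nodes are players and whose arcs are conflict edges. Each node $v$ has an \emph{off machine} $\off(v)$, and the other machines of its list are its \emph{on machines}. We say that $v$ is on or off according to the machine it uses.

The sources of a network are literals. A variable player serves as two literals, and the off machine of each is the machine that makes it false. Constants are the literals of one additional player with list $\{1\}$. Different networks share only their sources. We require of every arc $(u,v)$ that
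\begin{equation}\label{eq:arc}
L(u)\cap L(v)\subseteq\{\off(u)\},\quad\text{and $\off(u)$ is an on machine of $v$.}
\end{equation}
In particular, no predecessor of $v$ can use $\off(v)$, and no successor of $v$ can use an on machine of $v$.

Given truth values for the literals, we evaluate a network as follows. An on machine $k$ of $v$ is \emph{enabled} if all predecessors $u$ with $\off(u)=k$ are true. The node $v$ is \emph{true} if it has an enabled machine.

A node has \emph{type} $(a,b)$ if its list is $\{a,b\}$ and its off machine is $b$.

\begin{lem}\label{lem:network}
Every monotone circuit over the literals is computed by a network of linear size, with output nodes of any prescribed types.
\end{lem}
\begin{proof}
Let $a,b,c,d$ be the four machines in any order. A node of type $(a,b)$ can be copied into a successor of type $(b,c)$. The chain $(a,b),(b,c),(c,d),(d,b),(b,a)$ also converts it to type $(b,a)$. Hence any type can be converted to any other by a bounded number of copies. An AND gate is a node of type $(b,c)$ with two predecessors of type $(a,b)$. An OR gate is a node with list $\{a,b,c\}$ and off machine $c$, with predecessors of types $(d,a)$ and $(d,b)$, followed by a node of type $(c,d)$. All of these arcs satisfy (\ref{eq:arc}).
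\end{proof}

By De Morgan's laws, any circuit can be made monotone over the literals at the cost of doubling its size.

\textbf{The game.} For each rule $\ell$ with exemption $P$, we build a network $A_\ell$ for
\begin{equation}\label{eq:hazard}
P(x)\ \vee\ \bigvee_j\big(P(x|_{x_j=0})\wedge P(x|_{x_j=1})\big).
\end{equation}
The term with index $j$ does not read $x_j$, and no term reads the owner of $\ell$. Expression (\ref{eq:hazard}) equals $P(x)$. Moreover, if $P$ holds for both values of $x_j$, then the output stays true when both literals of $x_j$ are set to false. The output node $z_\ell$ has type $(3,b)$, where $b$ encodes the forbidden value. It is joined to the owner by a \emph{penalty edge}.

Next we define a \emph{target} machine $t_x(v)$ for each non-source node $v$ of these networks. If some flip is productive at $x$, let $x_j$ be the first variable with a productive flip. The \emph{masked evaluation} sets both literals of $x_j$ to false, and gives the other literals their values under $x$. Let $t_x(v)$ be the first machine of $v$ that is enabled in this evaluation, or $\off(v)$ if there is none. If no flip is productive, let $t_x(v)=\off(v)$.

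The targets can be computed from $x$ in polynomial time. We build a \emph{guide network} with an output node $o_{v,k}$ for each such $v$ and each $k\in L(v)$, which is true exactly when $t_x(v)=k$. It has type $(a,k)$ for some $a\notin L(v)$, which is possible because $|L(v)|\leq3$. We join $o_{v,k}$ to $v$ by an edge of rank 1. We also join each non-source node of the guide network to the anchor of its off machine by an edge of rank 1.

The remaining edges are ranked as follows, from low to high. First come the arcs of the guide network. Then, for each rule $\ell$ in order of increasing priority, come its penalty edge and then the arcs of $A_\ell$. The list edges and the anchor clique come last. Within each network, the arcs entering a node outrank the arcs leaving it.

For the rest of the section, fix a $\rho$-equilibrium, and let $x$ be the assignment encoded by the variable players.

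\begin{lem}\label{lem:sound}
In every network, a node that is on is true under $x$. In the guide network, the converse also holds.
\end{lem}
\begin{proof}
We prove each statement by induction in topological order. Both hold for literals.

Let $v$ use an on machine $k$. All edges from $v$ to players on $\off(v)$ rank below the arcs entering $v$. By $(*)$, no entering arc is violated. Every predecessor with off machine $k$ is therefore on, and hence true. So $k$ is enabled.

Now let $v$ be a guide node with an enabled machine $k$. Its predecessors with off machine $k$ are true, and hence on. Then $v$ has no neighbor on $k$. If $v$ were off, its edge to the anchor of $\off(v)$ would be violated, contradicting $(*)$.
\end{proof}

\begin{lem}\label{lem:target}
Suppose that some flip is productive at $x$, and let $\ell$ be any rule.
\begin{enumerate}
\item[(a)] Every node of $A_\ell$ whose target is an on machine uses its target.
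\item[(b)] Every non-source node of $A_\ell$ uses its target, unless $z_\ell$ is on, its target is off, and the owner of $\ell$ has the forbidden value.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sound}, a non-source node $v$ has a guide neighbor on every machine of its list other than $t_x(v)$, and has none on $t_x(v)$. By $(*)$, it must use its target whenever none of its other neighbors is there.

For (a), use induction in topological order. The predecessors of $v$ with off machine $t_x(v)$ are true in the masked evaluation. Each is a true literal or, by induction, a node using an on machine. So none of them is on $t_x(v)$. No other predecessor or successor can use $t_x(v)$, by (\ref{eq:arc}). If $v=z_\ell$, then $t_x(v)=3$, which the owner cannot use. Hence $v$ uses its target.

For (b), consider the nodes $v$ whose target is off, in reverse topological order. If $v=z_\ell$, the only neighbor that can use $\off(v)$ is the owner, so $v$ is off outside the stated exception. If $v\neq z_\ell$, only a successor $w$ could use $\off(v)$. But $w$ uses its target, by (a) or by induction. Since $v$ is false in the masked evaluation, the on machine $\off(v)$ of $w$ is not enabled there, and so it is not the target of $w$. Hence $v$ is off.
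\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Lemma~\ref{lem:rules}, it suffices to show that no flip is productive at $x$. Suppose otherwise. Let $x_j$ be the first variable with a productive flip, and let $\ell$ be a broken rule that witnesses this. By Lemma~\ref{lem:sound}, $z_\ell$ is off, so the penalty edge between $z_\ell$ and $x_j$ is violated. Let $k$ be the other machine in the list of $x_j$. By $(*)$, the player $x_j$ has a neighbor on $k$, joined to it by the penalty edge or by an arc of some rule $\ell'\geq\ell$. Let $P'$ be the exemption of $\ell'$.

Suppose first that $x_j$ owns $\ell'$. Then $A_{\ell'}$ does not read $x_j$, so the neighbor is $z_{\ell'}$. It is off, and $k$ encodes the forbidden value of $\ell'$. In particular $\ell'>\ell$, and $\ell'$ is not broken at $x$. Since the flip is productive, it does not break $\ell'$, so $P'(x)=1$. The target of $z_{\ell'}$ is then on, contradicting Lemma~\ref{lem:target}(a).

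Suppose now that $x_j$ does not own $\ell'$. We check that the exception in Lemma~\ref{lem:target}(b) does not occur. If $z_{\ell'}$ is on, then $P'(x)=1$ by Lemma~\ref{lem:sound}. So $\ell'$ is not broken before the flip, and hence not after it. If the owner of $\ell'$ also has the forbidden value, then $P'$ holds for both values of $x_j$. By (\ref{eq:hazard}), the target of $z_{\ell'}$ is then on.

Thus all non-source nodes of $A_{\ell'}$ use their targets. The neighbor on $k$ is a successor of a literal of $x_j$, and by (\ref{eq:arc}) this literal has off machine $k$. The literal is false in the masked evaluation, so $k$ is not the target of that neighbor. This is a contradiction.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the number of machines governs the complexity of approximate stability in assignment games with weighted conflicts. Two machines admit the factor $1.58$, three admit a factor below $n$, and with four even exponential factors are PLS-complete.

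We do not claim that $1.58$ is optimal. Any efficient rounding that satisfies Lemma~\ref{lem:round} with a smaller $g$, and has polynomially bounded second moments, would give the factor $\frac{1+g}{1-g}+\epsilon$ through the same algorithm. Finding the best $g$ is a question about approximating squared Euclidean distances by $\ell_1$ distances, and seems interesting in its own right.

For three machines, it remains open whether a constant or polylogarithmic factor is possible. It would also be interesting to extend the rounding to the utility version of the game on more than two machines, and to the sharing games of \cite{APW13}, in which payoffs are not sums of pairwise terms.

\end{document}
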